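# Symbiotic Control of Uncertain Dynamical Systems: Second-Order Accuracy and a Sharp Delay Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbiotic control couples an adaptive learning signal with a fixed-gain signal whose parameter is $\alpha$. For nonparametric uncertainty, the existing guarantee presumes that the state stays in a compact set, and its error bound grows with $\alpha$. We study the same control law with matched Lipschitz uncertainty, a Lipschitz reference, and large $\alpha$. We prove that the state remains within $O(\alpha^{-1}\mathrm e^{-c\alpha t}+\alpha^{-2})$ of its nominal trajectory for all time. The network needs only a bias neuron, and any positive leakage parameters are allowed. The control effectiveness may be nonsymmetric and state dependent, and the input may be delayed by $h$, provided that $\alpha h\le\theta_0<\theta^\star$ for an explicit threshold $\theta^\star$. Both the exponent and the threshold are sharp. When the control effectiveness has positive real eigenvalues, a restart rule that uses no uncertainty bounds attains any small ultimate accuracy $\varepsilon$ and tolerates delays of order $\sqrt\varepsilon$. No deterministic causal controller improves this order.

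## I. Introduction

A controller for an uncertain system should keep the state close to the trajectory that the designer intended. Fixed-gain control does so by reacting strongly to deviations, and adaptive learning does so by estimating their cause. The symbiotic framework of Yucelen, Sarsilmaz, and Yildirim [1], which builds on [2], lets each mechanism drive the other. Its simulations show accurate tracking even with few neurons and large leakage.

The existing analysis does not quantify this behavior. Theorem 1 of [1] states, without a rate, that the nominal response is approached as the fixed-gain parameter $\alpha$ grows. Its argument treats as a fixed input a signal that itself depends on $\alpha$. The main nonparametric result [1, Theorem 3] applies while the state stays in the approximation domain. Its energy bound grows linearly in $\alpha$ whenever the approximation error is nonzero, so the implied error bound is of order $\sqrt\alpha$. Large values of $\alpha$ also reduce the delay margin, as shown numerically for a linear version of the architecture in [3].

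### A. Contribution and Relevant Literature

This paper determines the order of the error and the admissible input delay for the control law of [1] when $\alpha$ is large. The following summary assumes Lipschitz data, a bias neuron, and positive leakage.

1. If the delay satisfies $\alpha h\le\theta_0<\theta^\star$, with $\theta^\star$ given by (11), then the state never leaves the domain and the error is $O(\alpha^{-1}\mathrm e^{-c\alpha t}+\alpha^{-2})$ (Theorem 2). No approximation property, projection, or excitation is required.
2. Apart from a finite-dimensional space of exceptions, the order $\alpha^{-2}$ is exact. Fixed-gain control alone is generally no better than $\alpha^{-1}$ (Proposition 2).
3. If $\alpha h$ is held above $\theta^\star$, then an error of order $\alpha^{-1/2}$ occurs, either for the given uncertainty or after adding a pulse of size $\alpha^{-k}$, with $k$ arbitrary (Theorem 3).
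4. If the control effectiveness has positive real eigenvalues, then $\alpha$ can be chosen online without uncertainty bounds. The resulting tradeoff between accuracy and delay has the optimal order (Theorem 4 and Proposition 1).

Without delay and with the constant control effectiveness of [1], we also cover references that are only uniformly continuous, and we strengthen the parametric result [1, Theorem 2].

Three lines of work are related. First, modified and closed-loop reference models [4], [5] use error feedback to damp fast adaptation. The view of the adaptive signal as the output of a second-order system, with feedback gain proportional to the square root of the adaptation rate, comes from [4]. The usual energy estimate gives an error proportional to the inverse square root of this rate, which corresponds here to $\alpha^{-1}$.

Second, sufficient delay margins are known for $\mathcal L_1$ adaptive control [6] and for model reference adaptive control [7]. Both use projection, and hence parameter bounds. Margins are estimated in [8] from linear approximations on short time windows. Our threshold also comes from a frozen linear system, and we prove both sides of it for the nonlinear closed loop.

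Third, without delay, funnel control attains prescribed accuracy with no uncertainty bounds [9], and asymptotic tracking can be added under gain conditions [10]. Delays are treated in [11] by correcting the performance envelope. Second-order sliding modes attain accuracy quadratic in the sampling period when uncertainty bounds are known [12]. Theorem 4 attains accuracy quadratic in the delay without such bounds, using a switching idea from [13].

### B. Content and Notation

Section II formulates the problem and collects three preliminary facts. Sections III and IV treat parametric and nonparametric uncertainty. Section V gives examples, and Section VI concludes.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the induced norm, and $\operatorname{spec}$ for the set of eigenvalues. Constants denoted by $C$ or implied by $O(\cdot)$ may change between lines. They do not depend on $t$, $\alpha$, or $h$. Differential equations hold almost everywhere. Statement numbers of [1] refer to its arXiv version.

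## II. Problem Formulation and Preliminaries

Consider the system
$$\dot x(t)=Ax(t)+B\Lambda(t,x(t))\big(u(t-h)+\delta(t,x(t))\big),\qquad x(0)=x_0, \tag{1}$$
with measured state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. The matrices $A$ and $B$ are known, and $B$ has full column rank. The control effectiveness $\Lambda$, the uncertainty $\delta$, and the constant delay $h\ge0$ are unknown. The input before time zero is a given bounded, piecewise continuous function. The model of [1] is the case in which $h=0$, $\delta=\delta(x)$, and $\Lambda$ is constant, diagonal, and positive definite.

The nominal control signal and trajectory are
$$u_{\rm n}=-K_1x+K_2r,\qquad \dot x_{\rm n}=A_{\rm n}x_{\rm n}+B_{\rm n}r,\qquad x_{\rm n}(0)=x_0, \tag{2}$$
where $A_{\rm n}=A-BK_1$ is Hurwitz, $B_{\rm n}=BK_2$, and $r$ is bounded and uniformly continuous.

**Assumption 1.** A compact set $\mathcal D$ contains the ball of radius $d_0>0$ about $x_{\rm n}(t)$ for every $t\ge0$. The maps $\delta$, $\Lambda$, and $\Lambda^{-1}$ are bounded and Lipschitz on $[0,\infty)\times\mathcal D$.

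If $\delta(x)$ and an invertible $\Lambda(x)$ are locally Lipschitz on $\mathbb R^n$, then any sufficiently large ball can serve as $\mathcal D$.

Let $u=u_{\rm n}+u_{\rm f}+u_{\rm a}$, where $u_{\rm f}$ is the fixed-gain signal and $u_{\rm a}$ is the adaptive signal. Define the error $e=x-x_{\rm n}$ and the total uncertainty $\Pi=\delta+(I-\Lambda^{-1})u_{\rm n}$. Then
$$\dot e=A_{\rm n}e+Bv,\qquad v(t)\triangleq\Lambda(t,x(t))\big(u(t-h)-u_{\rm n}(t)+\Pi(t)\big),\qquad e(0)=0. \tag{3}$$
The problem is to determine how the size of $e$ depends on $\alpha$ and $h$.

### A. Preliminaries on a Characteristic Equation

For $\lambda\in\mathbb C\setminus\{0\}$, $b>0$, and $\theta\ge0$, let
$$\chi(p)=p^2+\lambda\mathrm e^{-\theta p}(p+b). \tag{4}$$
With $|\arg\lambda|\le\pi$, define
$$\Theta(\lambda,b)=\frac{\arctan(\omega/b)-|\arg\lambda|}{\omega},\qquad\text{where }\omega>0\text{ solves }\omega^4=|\lambda|^2(\omega^2+b^2). \tag{5}$$
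The next lemma is the classical phase margin calculation, with a complex gain.

**Lemma 1.** If $\theta<\Theta(\lambda,b)$, then $\chi$ has no zero with $\operatorname{Re}p\ge0$. If $\theta>\Theta(\lambda,b)$, then it has a zero with $\operatorname{Re}p>0$.

*Proof.* Put $\varphi=\arg\lambda$ and $\psi=\arctan(\omega/b)$. An imaginary zero must be $\pm\mathrm i\omega$, and it requires $\psi-\theta\omega\pm\varphi\in2\pi\mathbb Z$. If $\theta<\Theta$, both numbers lie in $(0,\pi)$. This remains true when $(\theta,\varphi)$ is replaced by $(s\theta,s\varphi)$ with $s\in[0,1]$. Zeros in the right half-plane satisfy $|p|^2\le|\lambda||p+b|$, so they are uniformly bounded. By the argument principle their number does not depend on $s$, and it is zero at $s=0$.

Now let $\theta>\Theta$. By conjugation, assume $\varphi\le0$. On the ray $\arg p=\vartheta\in[0,\pi/2]$, the modulus of $\mathrm e^{-\theta p}(p+b)/p^2$ decreases strictly from infinity to zero. It therefore equals $1/|\lambda|$ at a unique point $p(\vartheta)$, which is continuous in $\vartheta$. The function
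$$2\vartheta+\theta\operatorname{Im}p(\vartheta)-\arg\big(p(\vartheta)+b\big)$$
equals $0$ at $\vartheta=0$ and equals $\pi+\theta\omega-\psi>\pi+\varphi$ at $\vartheta=\pi/2$. Hence it equals $\pi+\varphi$ at some $\vartheta<\pi/2$. At that point $p^2\mathrm e^{\theta p}/(p+b)=-\lambda$. ∎

### B. Preliminaries on Slowly Varying Delay Systems

We use a delay version of the standard freezing argument [14]. Consider
$$\xi'(\tau)=F(\tau)\xi(\tau)+G(\tau)\xi(\tau-\theta)+f(\tau),\qquad \xi(\tau)=0\ \text{ for }\tau<0. \tag{6}$$

**Lemma 2.** Let $\mathcal K$ be a compact set of triples $(F,G,\theta)$, $\theta\ge0$, for which $D(p)=pI-F-G\mathrm e^{-\theta p}$ is invertible on $\operatorname{Re}p\ge0$. There are $K\ge1$ and $c,\mu_0>0$ with the following property. If $(F(\tau),G(\tau),\theta)\in\mathcal K$ for all $\tau$, and $F$ and $G$ are $\mu_0$-Lipschitz, then
$$|\xi(\tau)|\le K\mathrm e^{-c\tau}|\xi(0)|+K\int_0^\tau\mathrm e^{-c(\tau-s)}|f(s)|\,\mathrm ds. \tag{7}$$

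*Proof.* On $\operatorname{Re}p\ge-1$ we have $D(p)=pI+O(1)$, uniformly over $\mathcal K$. By compactness, there is $c\in(0,1/4]$ such that $D$ is invertible on $\operatorname{Re}p\ge-2c$, with
$$\|D(p)^{-1}-(p+1)^{-1}I\|\le C(1+|p|)^{-2}.$$
The fundamental solution $X$ of a frozen system has Laplace transform $D^{-1}$ [15]. Inversion along $\operatorname{Re}p=-2c$ gives $\|X(\tau)\|\le K_0\mathrm e^{-2c\tau}$, uniformly over $\mathcal K$.

Freeze the coefficients of (6) at time $\tau$ and treat the difference as an input. Variation of constants gives
$$\mathrm e^{c\tau}|\xi(\tau)|\le K_0|\xi(0)|+K_0\int_0^\tau\mathrm e^{cs}|f(s)|\,\mathrm ds+\frac{K_0\mu_0(1+\mathrm e^{c\theta})}{c^2}\sup_{s\le\tau}\mathrm e^{cs}|\xi(s)|.$$
Choose $\mu_0$ so that the last coefficient is at most $1/2$. Taking suprema yields (7) with $K=2K_0$. ∎

### C. Preliminaries on Achievable Accuracy

The following elementary bound is in the spirit of the accuracy limits in [12]. A controller is called causal if $u(t)$ is determined by the state on $[0,t]$.

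**Proposition 1.** Let Assumption 1 hold with constant $\Lambda$, and let $L>0$. There are $c_0,h_0>0$ such that the following holds for every $h\in(0,h_0]$ and every deterministic causal controller with a well-posed closed loop. For some disturbance $d(t)$ with $|d|\le Lh$ and $|\dot d|\le L$, the uncertainty $\delta+d$ either drives $x$ out of $\mathcal D$ or gives $\limsup_{t\to\infty}|e(t)|\ge c_0h^2$.

*Proof.* Let $h\le1/2$ and fix a unit vector $\nu$. Suppose that $d$ is defined up to an integer $j$, with $d(j)=0$. Consider its two continuations $\pm L\max\{0,h-|t-j-h|\}\nu$ on $[j,j+1]$. If one of them drives $x$ out of $\mathcal D$, choose it.

Otherwise, the inputs reaching the two systems agree until $j+h$. On $[j,j+h]$, the difference of the states thus obeys $\Delta\dot x=2L(t-j)B\Lambda\nu+O(|\Delta x|)$. Hence $\Delta x(j+h)=Lh^2B\Lambda\nu+O(h^3)$. For small $h$, one sign gives $|e(j+h)|\ge L|B\Lambda\nu|h^2/4$. Choose that sign and continue. ∎

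## III. Symbiotic Control under Parametric Uncertainty

### A. Control Architecture

We recall the control law of [1]. Let $P$ solve $A_{\rm n}^{\rm T}P+PA_{\rm n}+R=0$ with $R$ positive definite. Let $\kappa$ be nondecreasing and twice continuously differentiable, with $\kappa(s)=\rho s$ for small $s$ and $\kappa(s)=s$ for large $s$, where $\rho\in[0,1)$. Given a locally Lipschitz basis $\sigma_\delta(x)$, put
$$\sigma=[\sigma_\delta^{\rm T}(x),u_{\rm n}^{\rm T}]^{\rm T}\in\mathbb R^l,\qquad y=\kappa'(e^{\rm T}Pe)B^{\rm T}Pe,\qquad B_{\rm i}=(B^{\rm T}B)^{-1}B^{\rm T}.$$
The control signals are
$$u_{\rm f}(t)=-\alpha B_{\rm i}(x(t)-x_0)+\alpha B_{\rm i}\int_0^t(A_{\rm n}x+B_{\rm n}r)\,\mathrm ds+\int_0^tu_{\rm g}\,\mathrm ds, \tag{8}$$
$$u_{\rm g}=-\beta_1\beta_2^{-1}\hat\Lambda^{\rm T}y,\qquad \dot{\hat\Lambda}=\gamma_1yu_{\rm f}^{\rm T}-\gamma_2\hat\Lambda, \tag{9}$$
$$u_{\rm a}=-\hat W^{\rm T}\sigma,\qquad \dot{\hat W}=\sigma(\beta_1y-\beta_2\alpha u_{\rm f})^{\rm T}-\beta_3\hat W. \tag{10}$$
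The gains $\beta_1,\beta_2,\gamma_1>0$, the leakage parameters $\beta_3,\gamma_2\ge0$, and the initial values $\hat W_0,\hat\Lambda_0$ do not depend on $\alpha$. The parametric architecture has $\beta_3=\gamma_2=0$.

**Remark 1.** In (9) we write $\hat\Lambda^{\rm T}$ where [1] has $\hat\Lambda$. The two agree for $m=1$. For $m>1$, the transpose is needed to cancel the cross terms in the proof of Theorem 1. All our other results hold with either form.

**Assumption 2.** The first entry of $\sigma_\delta$ equals one.

### B. System-Theoretical Analysis

The two lemmas of this subsection apply to the general system (1), with or without leakage. Define
$$\eta=\alpha^{-1}+\sup\{|r(t)-r(s)|:|t-s|\le\alpha^{-1}\}.$$
Then $\eta\to0$ as $\alpha\to\infty$, and $\eta=O(\alpha^{-1})$ if $r$ is Lipschitz. Let $\bar r=r$ if $r$ is Lipschitz, and let $\bar r(t)=\alpha\int_t^{t+1/\alpha}r\,\mathrm ds$ otherwise. In both cases $|\bar r-r|\le\eta$ and $|\dot{\bar r}|\le C\alpha\eta$.

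Let $\bar\sigma,\bar\Pi,\bar\Lambda,\bar u_{\rm n}$ denote $\sigma,\Pi,\Lambda,u_{\rm n}$ evaluated at $(x_{\rm n},\bar r)$ instead of $(x,r)$, and let $q=|\bar\sigma|^2$. The barred signals are bounded and have derivatives of size $O(\alpha\eta)$. While $x\in\mathcal D$, they differ from the unbarred ones by $O(|e|+|r-\bar r|)$.

For Lipschitz $r$ these signals do not depend on $\alpha$, and we define the delay threshold
$$\theta^\star=\inf_{t\ge0}\ \min_{\lambda\in\operatorname{spec}\bar\Lambda(t)}\Theta\big(\lambda,\beta_2q(t)\big). \tag{11}$$
Under Assumptions 1 and 2, $\theta^\star$ is positive whenever the eigenvalues of $\bar\Lambda$ are real and positive. We work under either of two conditions.

- **(C1)** The reference is Lipschitz, $\alpha h\le\theta_0$, and $\alpha\int_{-h}^0|u|\,\mathrm ds\le H$, for fixed $\theta_0\in[0,\theta^\star)$ and $H\ge0$.
- **(C2)** There is no delay, and $\Lambda$ is constant, symmetric, and positive definite. In this case we put $\theta_0=H=0$.

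The last requirement in (C1) always holds with $H=\theta_0\sup_{t<0}|u(t)|$.

**Lemma 3.** The fixed-gain signal satisfies
$$u_{\rm f}=-\alpha B_{\rm i}\Big(e-\int_0^tA_{\rm n}e\,\mathrm ds\Big)+\int_0^tu_{\rm g}\,\mathrm ds,\qquad \dot u_{\rm f}=-\alpha v+u_{\rm g}. \tag{12}$$
Moreover, $z\triangleq\alpha e+Bu_{\rm f}$ satisfies
$$\dot z=A_{\rm n}z-A_{\rm n}Bu_{\rm f}+Bu_{\rm g},\qquad z(0)=0. \tag{13}$$

*Proof.* Substituting $x=x_{\rm n}+e$ in (8) gives the first identity. Differentiating it and using (3) gives the second, as in [1, Lemma 2]. The terms containing $v$ then cancel in $\dot z$. ∎

Thus $e$ is smaller than $u_{\rm f}$ by a factor of $\alpha$. The next lemma gains a second factor by showing that learning makes $u_{\rm f}$ itself small. Put
$$w=\bar\Pi-\hat W^{\rm T}\bar\sigma,\qquad \xi=[u_{\rm f}^{\rm T},w^{\rm T}]^{\rm T}.$$

**Lemma 4.** Let Assumptions 1 and 2 hold, together with (C1) or (C2). There are constants $c>0$ and $K_\star\ge|\xi(0)|$ with the following property. For each $M$ there are $\alpha_M$ and $C_M$, independent of $T$, such that if $\alpha\ge\alpha_M$ and
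$$\alpha|e|+|u_{\rm f}|+|\hat W|+|\hat\Lambda|\le M \tag{14}$$
on $[0,T]$, then on $[0,T]$
$$|\xi|\le K_\star\mathrm e^{-c\alpha t}+C_M\eta, \tag{15}$$
$$\alpha|e|+|u_{\rm f}|+|u_{\rm a}+\Pi|\le C_M\big(\mathrm e^{-c\alpha t}+\eta\big). \tag{16}$$

*Proof.* In this proof, $O(\cdot)$ may depend on $M$. For $\alpha>M/d_0$, the state lies in $\mathcal D$, and barred and unbarred signals differ by $O(\eta)$. Therefore
$$u_{\rm a}+\Pi=w+O(\eta),\qquad u=\bar u_{\rm n}-\bar\Pi+u_{\rm f}+w+O(\eta).$$
The signal $\bar u_{\rm n}-\bar\Pi$ changes by $O(\eta)$ in time $h\le\theta_0/\alpha$. Hence, for $t\ge h$,
$$v(t)=\bar\Lambda(t)\big(u_{\rm f}(t-h)+w(t-h)\big)+O(\eta).$$
On the initial interval, (3) gives
$$\alpha\int_0^{\min\{h,T\}}|v|\,\mathrm ds\le H'\triangleq\sup\|\Lambda\|\,\big(H+\theta_0\sup|u_{\rm n}-\Pi|\big).$$
The suprema are taken over $[0,\infty)\times\mathcal D$, so $H'$ does not depend on $M$. By (10),
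$$\dot w=\dot{\bar\Pi}-\hat W^{\rm T}\dot{\bar\sigma}+\beta_3\hat W^{\rm T}\bar\sigma+(\beta_2\alpha u_{\rm f}-\beta_1y)\,\sigma^{\rm T}\bar\sigma, \tag{17}$$
which equals $\alpha\beta_2qu_{\rm f}+O(\alpha\eta)$. Also, $u_{\rm g}=O(\alpha^{-1})$.

In the time $\tau=\alpha t$, the vector $\xi$, extended by zero to negative times, therefore solves (6) with
$$F=\begin{bmatrix}0&0\\ \beta_2qI&0\end{bmatrix},\qquad G=-\begin{bmatrix}\bar\Lambda&\bar\Lambda\\0&0\end{bmatrix},\qquad\theta=\alpha h.$$
The input $f$ is the sum of a term of size $O(\eta)$ and a term supported in $[0,\theta]$ with $L^1$ norm at most $H'$. The frozen characteristic determinant is
$$\det\big(p^2I+\mathrm e^{-\theta p}(p+\beta_2q)\bar\Lambda\big),$$
which is the product of the functions (4) over the eigenvalues of $\bar\Lambda$, with $b=\beta_2q$.

Under (C1), let $(\bar\Lambda,q)$ range over the closure of its values, and let $\theta$ range over $[0,\theta_0]$. Since $\Theta$ is continuous, $\Theta\ge\theta^\star>\theta_0$ on this compact set. Under (C2), $q$ lies in a fixed compact subinterval of $[1,\infty)$, and $\Theta>0=\theta$. In both cases Lemma 1 shows that the resulting set $\mathcal K$ meets the hypothesis of Lemma 2.

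The coefficients are $O(\eta)$-Lipschitz in $\tau$, so (7) applies for large $\alpha$. It gives (15) with $K_\star=K(\sup_\alpha|w(0)|+\mathrm e^{c\theta_0}H')$. Finally, (13) and (15) give
$$|z(t)|\le C_M\int_0^t\|\mathrm e^{A_{\rm n}(t-s)}\|\big(\mathrm e^{-c\alpha s}+\eta\big)\,\mathrm ds=O(\eta).$$
Since $\alpha e=z-Bu_{\rm f}$, this proves (16). ∎

We can now state the result for parametric uncertainty.

**Theorem 1.** Let (C2) hold, let $\delta=W_\delta^{\rm T}\sigma_\delta(x)$ on $\mathbb R^n$, and let $\beta_3=\gamma_2=0$. There is $M$ such that, for every $\alpha>0$, (14) holds for all $t\ge0$ and $(e,u_{\rm f})\to0$ as $t\to\infty$. If Assumption 2 also holds, there are $C,c>0$ such that
$$|e(t)|\le C\alpha^{-1}\big(\mathrm e^{-c\alpha t}+\eta\big)\qquad\text{for all }t\ge0\text{ and }\alpha>0.$$

*Proof.* Let $W=[W_\delta^{\rm T},I-\Lambda^{-1}]^{\rm T}$, $\tilde W=\hat W-W$, and $\tilde\Lambda=\hat\Lambda-\Lambda$. Then $v=\Lambda(u_{\rm f}-\tilde W^{\rm T}\sigma)$. The energy function of [1],
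$$\mathcal V=\beta_1\kappa(e^{\rm T}Pe)+\beta_2|u_{\rm f}|^2+\operatorname{tr}(\tilde W\Lambda\tilde W^{\rm T})+\beta_1\gamma_1^{-1}|\tilde\Lambda|^2,$$
satisfies
$$\dot{\mathcal V}=-\beta_1\kappa'e^{\rm T}Re-2\alpha\beta_2u_{\rm f}^{\rm T}\Lambda u_{\rm f}+2\beta_1y^{\rm T}(\Lambda-\hat\Lambda+\tilde\Lambda)u_{\rm f}.$$
The last term vanishes. Since $\mathcal V$ is radially unbounded and $\mathcal V(0)$ does not depend on $\alpha$, the signals $e,u_{\rm f},\hat W,\hat\Lambda,u_{\rm g}$ are bounded uniformly in $\alpha$. By (13), so is $z$, which proves (14).

For fixed $\alpha$, the derivatives $\dot e$ and $\dot u_{\rm f}$ are bounded. Barbalat's lemma then gives $u_{\rm f}\to0$ and $\kappa'|e|^2\to0$, so $u_{\rm g}\to0$. By (13), $z\to0$, and hence $e\to0$.

The last claim follows for $\alpha\ge\alpha_M$ from Lemma 4, with $\mathcal D$ a large ball. For $\alpha<\alpha_M$ it follows from (14), because then $\eta\ge1/\alpha_M$. ∎

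**Remark 2.** Theorem 1 gives $e\to0$ even for $\rho=0$. In that case [1, Theorem 2] gives only $\kappa'(e^{\rm T}Pe)e\to0$.

## IV. Symbiotic Control under Nonparametric Uncertainty

In this section, no relation between $\delta$ and $\sigma_\delta$ is assumed.

### A. Control Architecture

We use (8)–(10) with any $\beta_3,\gamma_2>0$ and any $\rho\in[0,1)$. Theorems 2 and 3 concern this law with constant $\alpha$.

Theorem 4 concerns the following *restart rule* for a desired accuracy $\varepsilon\in(0,1]$. Stage $j=0,1,\dots$ begins at time $T_j$, with $T_0=0$, and uses $\alpha_j=4^j\varepsilon^{-1/2}$. At $T_j$, the law (8)–(10) is started anew, with $x(T_j)$ in place of $x_0$ and with zero initial estimates. During the stage it uses the error $e_j=x-x_{{\rm n},j}$, where $x_{{\rm n},j}$ is the nominal trajectory starting from $x(T_j)$. The stage ends as soon as
$$|e_j(t)|\ge2^{-j}\big(\sqrt\varepsilon\,\mathrm e^{-(t-T_j)}+\varepsilon\big)\qquad\text{or}\qquad|u_{\rm f}|+|\hat W|+|\hat\Lambda|\ge2^j. \tag{18}$$
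The rule uses no information about $\delta$, $\Lambda$, or $h$. The symbol $e$ still denotes the deviation from the original trajectory (2).

### B. System-Theoretical Analysis

Lemma 4 requires a bound on $\hat W$ that is uniform in $\alpha$. With delay or nonsymmetric $\Lambda$, the energy identity used above no longer holds. Instead, we use the fact that the large term in (10) is nearly parallel to $\bar\sigma$, and that the component of $\hat W$ in this direction is determined by $w$.

**Lemma 5.** Let Assumptions 1 and 2 hold, let $r$ be Lipschitz, and let $\beta_3>0$. If $x\in\mathcal D$ on $[0,T]$, then, for any $\alpha$ and $h$,
$$\max_{[0,T]}|\hat W|\le C\max_{[0,T]}\big(1+|w|+\alpha|e||u_{\rm f}|\big), \tag{19}$$
where $C$ does not depend on $T$.

*Proof.* Since $|\bar\sigma|\ge1$, the unit vector $\nu=\bar\sigma/|\bar\sigma|$ is Lipschitz. Write $\hat W=Z+\nu a^{\rm T}$, where
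$$a=\hat W^{\rm T}\nu=(\bar\Pi-w)/|\bar\sigma|,\qquad Z^{\rm T}\nu=0.$$
Then $\dot Z=\dot{\hat W}-\dot\nu a^{\rm T}-\nu\dot a^{\rm T}$. Using $Z^{\rm T}\bar\sigma=0$, we obtain
$$\begin{aligned}\tfrac12\tfrac{\mathrm d}{\mathrm dt}|Z|^2&=-\beta_3|Z|^2+\operatorname{tr}\Big(Z^{\rm T}\big[(\sigma-\bar\sigma)(\beta_1y-\beta_2\alpha u_{\rm f})^{\rm T}-\dot\nu a^{\rm T}\big]\Big)\\&\le-\beta_3|Z|^2+C|Z|\big(1+|w|+\alpha|e||u_{\rm f}|\big).\end{aligned}$$
Thus $|Z|$ is bounded by the right side of (19), and so is $|a|$. ∎

The next theorem is our main result.

**Theorem 2.** Consider (1) with (8)–(10) and $\beta_3,\gamma_2>0$. Let Assumptions 1 and 2 hold, together with (C1) or (C2). There are $\alpha_0,C,c>0$ such that, for all $\alpha\ge\alpha_0$, the solution exists for all $t\ge0$, the state stays in $\mathcal D$, and
$$|u_{\rm f}|+|\hat W|+|\hat\Lambda|\le C,\qquad\alpha|e|+|u_{\rm f}|+|u_{\rm a}+\Pi|\le C\big(\mathrm e^{-c\alpha t}+\eta\big). \tag{20}$$
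In particular, if $r$ is Lipschitz, then
$$|x(t)-x_{\rm n}(t)|\le C\Big(\frac{\mathrm e^{-c\alpha t}}{\alpha}+\frac1{\alpha^2}\Big),\qquad t\ge0. \tag{21}$$
The constants depend on $\delta$ only through its bound and Lipschitz constant.

*Proof.* Take $K_\star$ from Lemma 4. The inequalities
$$|\xi|\le K_\star+1,\qquad|\hat\Lambda|\le|\hat\Lambda_0|+1,\qquad|e|\le d_0/2 \tag{22}$$
hold strictly at $t=0$. Suppose that they hold on $[0,T]$. All constants below are independent of $T$.

Since $|u_{\rm g}|\le C|e|$, (13) gives $\alpha\max|e|\le C+C\max|e|$ on $[0,T]$. Hence $|e|\le C/\alpha$ for large $\alpha$. Then (9) gives $|\hat\Lambda|\le|\hat\Lambda_0|+C/\alpha$.

We next show that $|\hat W|\le C$. Under (C1), this follows from Lemma 5. Under (C2), assign the uncertainty along the nominal trajectory to the bias neuron by setting
$$W(t)=[\delta(t,x_{\rm n}(t)),\,0,\,I-\Lambda^{-1}]^{\rm T}.$$
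Both $W$ and $\dot W$ are bounded. Moreover, $\Pi=W^{\rm T}\sigma+\epsilon$, where $\epsilon=\delta(t,x)-\delta(t,x_{\rm n})=O(\alpha^{-1})$. Let $\tilde W=\hat W-W$ and $\mathcal U=\beta_2|u_{\rm f}|^2+\operatorname{tr}(\tilde W\Lambda\tilde W^{\rm T})$. Then
$$\begin{aligned}\dot{\mathcal U}={}&-2\alpha\beta_2u_{\rm f}^{\rm T}\Lambda(u_{\rm f}+\epsilon)+2\beta_2u_{\rm f}^{\rm T}u_{\rm g}\\&+2\operatorname{tr}\big[(\beta_1\sigma y^{\rm T}-\beta_3\tilde W-\beta_3W-\dot W)\Lambda\tilde W^{\rm T}\big].\end{aligned}$$
The signals $u_{\rm f}$, $\alpha\epsilon$, $u_{\rm g}$, $\sigma$, and $y$ are bounded. Young's inequality gives $\dot{\mathcal U}\le-\beta_3\mathcal U+C$, so again $|\hat W|\le C$.

Thus (14) holds with $M$ independent of $\alpha$ and $T$, and (15) gives $|\xi|\le K_\star+C_M\eta$. For all $\alpha$ above some $\alpha_0$, the three inequalities (22) are therefore strict on $[0,T]$. All states are bounded and $x$ stays away from the boundary of $\mathcal D$. By continuation, the solution is global and (22) holds for all time. Now (14) and (16) give (20) and (21). ∎

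**Remark 3.** The setting of [1, Theorem 3] falls under (C2). That result allows every $\alpha>0$, provided that $x$ stays in $\mathcal D$. Under the same proviso, the error bound in (20) also holds for every $\alpha>0$. Indeed, for $\alpha<\alpha_0$ we have $|e|\le\operatorname{diam}\mathcal D$ and $\eta/\alpha\ge\alpha_0^{-2}$. Theorem 2 also removes the restriction $\rho\ne0$.

We next show that the exponent in (21) is exact. Fix $\mathcal I=[t_1,t_2]$ with $0<t_1<t_2$. Let $\mathcal E$ be the space of functions on $\mathcal I$ of the form
$$t\mapsto\Big[\mathrm e^{-\beta_3(t-t_1)}W_1-\int_{t_1}^t\mathrm e^{-\beta_3(t-s)}\bar\sigma(s)\mu_1^{\rm T}\,\mathrm ds\Big]^{\rm T}\bar\sigma(t), \tag{23}$$
with $W_1\in\mathbb R^{l\times m}$ and $\mu_1\in\mathbb R^m$. This space has dimension at most $m(l+1)$ and does not depend on the uncertainty.

**Proposition 2.** In the setting of Theorem 2 with (C1), if $\bar\Pi|_{\mathcal I}\notin\mathcal E$, then
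$$\liminf_{\alpha\to\infty}\ \alpha^2\max_{\mathcal I}|e|>0.$$
For fixed-gain control alone ($u_{\rm a}=u_{\rm g}=0$), with $h=0$ and constant $\Lambda$, we have $\liminf_{\alpha\to\infty}\alpha\max_{\mathcal I}|e|>0$ unless $\bar\Pi$ is constant on $\mathcal I$.

*Proof.* Suppose that $\alpha^2\max_{\mathcal I}|e|\to0$ along a sequence. By (20), we may pass to a subsequence on which $\hat W(t_1)\to W_1$ and $\beta_2\alpha u_{\rm f}(t_1)\to\mu_1$. By (12), $\alpha(u_{\rm f}(t)-u_{\rm f}(t_1))\to0$ uniformly on $\mathcal I$. By (10), $\hat W$ then converges to the bracket in (23). Since $w\to0$ on $\mathcal I$, we obtain $\bar\Pi|_{\mathcal I}\in\mathcal E$.

For fixed-gain control alone, suppose that $\alpha\max_{\mathcal I}|e|\to0$ along a sequence. Then $u_{\rm f}(t)-u_{\rm f}(t_1)$ and $\int_{t_1}^tv\,\mathrm ds$ tend to zero uniformly on $\mathcal I$. Since $v=\Lambda(u_{\rm f}+\Pi)$, it follows that $(t-t_1)u_{\rm f}(t_1)+\int_{t_1}^t\bar\Pi\,\mathrm ds\to0$. The integral is therefore affine in $t$, so $\bar\Pi$ is constant. ∎

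The threshold (11) cannot be increased either.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $r$ be Lipschitz, and let $\beta_3,\gamma_2>0$. Let $h=\theta/\alpha$ for a fixed $\theta\ge0$ with $\theta>\theta^\star$. There are $t_0,\varsigma>0$ and a smooth function $\phi$ supported in $[0,1]$ such that the following holds for each $k\ge1$ and all sufficiently large $\alpha$. For at least one of the two uncertainties
$$\delta(t,x)\qquad\text{and}\qquad\delta(t,x)+\alpha^{-k}\phi\big(\alpha(t-t_0)\big),$$
the error satisfies $|e(t)|>\varsigma\alpha^{-1/2}$ at some $t\le t_0+1$.

*Proof.* By (11) and continuity, there are $t_0>0$ and an eigenvalue $\lambda$ of $\Lambda_0=\bar\Lambda(t_0)$ with $\theta>\Theta(\lambda,\beta_2|\sigma_0|^2)$, where $\sigma_0=\bar\sigma(t_0)$. By Lemma 1, the corresponding function $\chi$ has a zero $p_0$ with $\operatorname{Re}p_0>0$. Let $\ell^*$ be a left eigenvector of $\Lambda_0$ for $\lambda$, and denote Laplace transforms by $\sharp$. Choose a real $\phi$ with $\ell^*\phi^\sharp(p_0)\ne0$. A narrow bump times a suitable coordinate vector will do.

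Suppose that both closed loops satisfy $|e|\le\varsigma\alpha^{-1/2}$ up to time $t_0+1$. Neither solution can escape before then, because for given $x$ the controller equations are affine in the controller states. Below, constants do not depend on $k$ or on $\varsigma\in(0,1]$, and $\alpha$ is large in terms of both.

*Step 1: Bounds on each solution.* Put $M=\varsigma\alpha^{1/2}\ge1$, so that $|e|\le M/\alpha$. On $[0,t_0+1]$, (12) and (9) give
$$\max|u_{\rm f}|\le CM+C\frac M\alpha\max|\hat\Lambda|,\qquad\max|\hat\Lambda|\le C+C\frac M\alpha\max|u_{\rm f}|.$$
Hence $|u_{\rm f}|\le CM$ and $|\hat\Lambda|\le C$.

Let $\mathcal J=[0,t_0+1/2]$ and $S=\max_{\mathcal J}|\hat W|$. Given $t\in\mathcal J$, choose an interval $\mathcal J_t\subset\mathcal J$ of length $1/\alpha$ that contains $t$. By (17), $|\dot w|\le C(\alpha M+S)$ on $\mathcal J$. Since $u=u_{\rm n}-\bar\Pi+u_{\rm f}+w-\hat W^{\rm T}(\sigma-\bar\sigma)$, we have, for $s\in\mathcal J_t$,
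$$u(s)=w(t)+O(M+SM/\alpha),\qquad v(s+h)=\big(\bar\Lambda(t)+O(M/\alpha)\big)u(s)+O(1).$$
By the second identity in (12), the mean of $v(s+h)$ over $\mathcal J_t$ is $O(M)$. Since $\bar\Lambda^{-1}$ is bounded and $M/\alpha\to0$, it follows that $|w(t)|\le C(M+SM/\alpha)$. Lemma 5 now gives $S\le C(M^2+SM/\alpha)$. Consequently, on $\mathcal J$,
$$|\hat W|\le C\varsigma^2\alpha,\qquad|u|+|u_{\rm f}|\le C\alpha^{1/2},\qquad|\hat\Lambda|\le C. \tag{24}$$

*Step 2: The difference of the solutions.* Let $\Delta$ denote the perturbed value minus the unperturbed one. Put $\tau=\alpha(t-t_0)$, $N=\alpha^{1/2}$, and
$$Y=(Y_1,Y_2,Y_3,Y_4)=(\Delta u_{\rm f},\Delta\hat W,\Delta\hat\Lambda,\Delta z).$$
Then $Y=0$ for $\tau\le0$. For $-\theta\le\tau\le N$, we have $|Y|\le C\alpha$, and both solutions satisfy $\sigma=\sigma_0+O(\alpha^{-1/2})$ and $\Lambda=\Lambda_0+O(\alpha^{-1/2})$.

Since $\alpha\Delta x=Y_4-BY_1$, the difference of any Lipschitz function of $x$ is $O(|Y|/\alpha)$. With $\mu=\varsigma^2+\alpha^{-1/2}$, (24) therefore gives
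$$|\hat W||\Delta\sigma|+|u_{\rm f}||\Delta\sigma|+|u(t-h)||\Delta\Lambda|\le C\mu|Y|.$$
In particular, $\Delta u=Y_1-Y_2^{\rm T}\sigma_0+O(\mu|Y|)$. Subtracting the two copies of (9), (10), (12), and (13) yields, on $[0,N]$,
$$\begin{aligned}Y_1'&=-\Lambda_0\big(Y_1-Y_2^{\rm T}\sigma_0\big)(\tau-\theta)-\alpha^{-k}\Lambda_0\phi+g_1,\\Y_2'&=-\beta_2\sigma_0Y_1^{\rm T}+g_2,\qquad Y_3'=g_3,\qquad Y_4'=g_4,\end{aligned} \tag{25}$$
where $|g(\tau)|\le C\mu\big(|Y(\tau)|+|Y(\tau-\theta)|+\alpha^{-k}|\phi(\tau)|\big)$.

*Step 3: The unstable mode.* Let $D(p)$ be the characteristic matrix of the linear part of (25), that is,
$$D(p)Y=\big(pY_1+\mathrm e^{-\theta p}\Lambda_0(Y_1-Y_2^{\rm T}\sigma_0),\ pY_2+\beta_2\sigma_0Y_1^{\rm T},\ pY_3,\ pY_4\big).$$
It is singular at only finitely many points of the right half-plane. We can thus fix $a\in(0,\operatorname{Re}p_0)$ such that $D^{-1}$ is bounded on the line $\operatorname{Re}p=a$. Write $\|f\|_a$ for the $L^2$ norm of $\mathrm e^{-a\tau}f(\tau)$.

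Let $\zeta$ equal one for $\tau\le N-1$, vanish for $\tau\ge N$, and be linear in between. The compactly supported function $\tilde Y=\zeta Y$ solves (25) on $[0,\infty)$ with a new remainder $\tilde g$. This remainder is $\zeta g$ plus terms of size $O(\alpha)$ supported in $[N-1,N+\theta]$. Since $\zeta$ is nonincreasing,
$$\|\tilde g\|_a\le C\mu\big(\|\tilde Y\|_a+\alpha^{-k}\big)+C\alpha\mathrm e^{-aN}.$$
Taking Laplace transforms gives
$$D(p)\tilde Y^\sharp(p)=\big(-\alpha^{-k}\Lambda_0\phi^\sharp(p),0,0,0\big)+\tilde g^\sharp(p). \tag{26}$$
By Plancherel's theorem, $\|\tilde Y\|_a\le C(\alpha^{-k}+\|\tilde g\|_a)$. For small $\mu$, the two estimates combine to
$$\|\tilde g\|_a\le C\mu\alpha^{-k}+C\alpha\mathrm e^{-aN}.$$

The linear functional $\mathcal L(Y)=\ell^*(p_0Y_1+\lambda\mathrm e^{-\theta p_0}Y_2^{\rm T}\sigma_0)$ satisfies $\mathcal L(D(p_0)Y)=\chi(p_0)\ell^*Y_1=0$ for every $Y$. Apply it to (26) at $p=p_0$. Since $\operatorname{Re}p_0>a$, the Cauchy–Schwarz inequality gives $|\tilde g^\sharp(p_0)|\le C\|\tilde g\|_a$. Hence
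$$0<|p_0\lambda\,\ell^*\phi^\sharp(p_0)|\le C\big(\varsigma^2+\alpha^{-1/2}+\alpha^{k+1}\mathrm e^{-a\sqrt\alpha}\big).$$
This is impossible for a sufficiently small fixed $\varsigma$ and all large $\alpha$. ∎

**Remark 4.** The uncertainties in Theorem 3 have a common bound and Lipschitz constant. For $\theta<\theta^\star$, Theorem 2 gives both of them a peak error of $O(\alpha^{-1})$. The worst-case peak error thus changes order at $\theta^\star$. Theorem 3 does not assert that solutions are unbounded, and we make no claim for $\theta=\theta^\star$.

The value $\alpha_0$ in Theorem 2 depends on the uncertainty. The restart rule removes the need to know it.

**Theorem 4.** Let Assumptions 1 and 2 hold, let $r$ be Lipschitz, and let $\beta_3,\gamma_2>0$. Suppose that the eigenvalues of $\Lambda(t,x)$ are real and positive on $[0,\infty)\times\mathcal D$. Put $\Gamma=\sup_{t\ge0}\|\mathrm e^{A_{\rm n}t}\|$. There are $J,U,c_\star>0$ such that the following holds for every $\varepsilon\in(0,1]$ with $8\Gamma\sqrt\varepsilon\le d_0$ and every $h\le c_\star\sqrt\varepsilon$. The rule (18) restarts at most $J$ times, $|u|\le U$, and
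$$\sup_{t\ge0}|e(t)|\le4\Gamma\sqrt\varepsilon,\qquad\limsup_{t\to\infty}|e(t)|\le\varepsilon. \tag{27}$$
The constants depend on $\delta$ only through its bound and Lipschitz constant.

*Proof.* During stage $j$ we have $|e_j|\le2^{1-j}\sqrt\varepsilon$. For all $t\ge T_j$,
$$x_{{\rm n},j}(t)-x_{\rm n}(t)=\sum_{i<j}\mathrm e^{A_{\rm n}(t-T_{i+1})}e_i(T_{i+1}). \tag{28}$$
Hence both $|e|$ and $|x_{{\rm n},j}-x_{\rm n}|$ are at most $4\Gamma\sqrt\varepsilon\le d_0/2$. Every stage therefore satisfies Assumption 1 with radius $d_0/2$, and by (18) no solution escapes during a stage.

Over $[0,\infty)\times\mathcal D$, the eigenvalues of $\Lambda$ and the values of $|\sigma|^2$ lie in compact subsets of $(0,\infty)$. Fix $\theta_0>0$ below the minimum of $\Theta(\lambda,\beta_2|\sigma|^2)$ over these sets. One compact set $\mathcal K$ then serves in Lemma 4 for every nominal trajectory in $\mathcal D$, and the other bounds used in Lemmas 4 and 5 are also common to all stages. With $H=1$, the constants $\alpha_0,C,c$ of Theorem 2 can thus be taken independent of the stage and of $\varepsilon$.

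Choose an integer $J$ with $4^J\ge\max\{\alpha_0,1/c\}$ and $2^J>C$. By the second test in (18), the input up to and including stage $J$, together with its initial history, is bounded by some $U$ independent of $\varepsilon$. Put $c_\star=4^{-J}\min\{\theta_0,1/U\}$.

If stage $J$ is reached, then $\alpha_Jh\le\theta_0$ and $\alpha_JhU\le1$, so (C1) holds. Theorem 2 gives
$$|e_J(t)|\le C4^{-J}\big(\sqrt\varepsilon\,\mathrm e^{-(t-T_J)}+\varepsilon\big),\qquad|u_{\rm f}|+|\hat W|+|\hat\Lambda|\le C.$$
Neither test in (18) is ever met. Hence some stage $j\le J$ lasts forever. In that stage $\limsup|e_j|\le\varepsilon$, and (28) tends to zero. This proves (27). ∎

**Remark 5.** Suppose that a deterministic causal controller keeps $x$ in $\mathcal D$ and guarantees ultimate accuracy $\varepsilon$ for all the uncertainties in Proposition 1, at a delay $h\le h_0$. Then $h\le\sqrt{\varepsilon/c_0}$. The order $\sqrt\varepsilon$ in Theorem 4 is therefore optimal, even among controllers that know $h$, $\Lambda$, and the uncertainty bounds.

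## V. Illustrative Examples

### A. Scalar Example

Let $A=-1$, $B=\Lambda=1$, $K_1=0$, $r=0$, $x_0=0$, and $\delta=\sin t$. Take $\sigma_\delta=1$, $\beta_2=\beta_3=1$, and $\rho=0$. Then $\theta^\star=\Theta(1,1)\approx0.711$. For $\alpha=1/(2h)$ and small $h$, Theorem 2 keeps $e$ in the region where $\kappa'=0$, so the closed loop is linear. The transfer function from $\delta$ to $e$ is
$$\frac{p}{p(p+1)+\alpha\mathrm e^{-hp}(p+1+\alpha)},$$
and the steady-state error amplitude is $(4+o(1))h^2$.

With fixed-gain control alone, the transfer function is $p/[(p+1)(p+\alpha\mathrm e^{-hp})]$. Stability requires $\alpha h<\pi/2$, so every stabilizing $\alpha$ gives an amplitude of at least $h/[\sqrt2(h+\pi/2)]$. One adaptive bias thus reduces the attainable error from order $h$ to order $h^2$.

### B. Examples from the Literature

The nonparametric example of [1] has $\Lambda=0.8$, $\beta_2=1$, zero initial state, a bias, and four Gaussian neurons. For a Lipschitz reference with $|\bar u_{\rm n}|\le0.4$, we have $1+4/\mathrm e\le\sup q\le3.2$. For $\lambda>0$, $\Theta(\lambda,b)$ decreases in $b$, because both $\omega$ and $b/\omega$ increase. Formula (11) therefore gives $0.28<\theta^\star<0.37$. The same monotonicity shows that adding neurons at fixed $\beta_2$ cannot raise this threshold.

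The formula can also be compared with the unfiltered linear design in [3], which corresponds to $\lambda=1$, $q=1$, and $\beta_2=3$. The delay margins in [3, Table I] for $\alpha=1,5,10$ give $\alpha h=0.239,\ 0.290,\ 0.294$. The limiting value from (5) is $\Theta(1,3)\approx0.298$.

## VI. Conclusion

For Lipschitz data and large $\alpha$, the symbiotic control law of [1] with a bias neuron and leakage is accurate to second order in $1/\alpha$ after a short initial transient, as long as $\alpha h\le\theta_0<\theta^\star$ (Theorem 2). The order and the threshold are both sharp (Proposition 2 and Theorem 3). When the control effectiveness has positive real eigenvalues, a restart rule attains the optimal order of accuracy for the tolerated delay without uncertainty bounds (Theorem 4). The analysis assumes matched uncertainty, a constant delay, and exact state measurements, and it does not optimize the constants.
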